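# Tensor Ring Recovery with Arbitrary Dimensions from Linearly Many Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We recover the unknown ordering of a generic tensor ring of order $d$ from queries to its entries. Chen, Lu and Zhang did this with $O(d\log d)$ down-sampled tensors, provided that every physical dimension exceeds every bond dimension and that the bond dimensions are balanced. We remove both conditions and the logarithm. Let the physical dimensions be at least $2$, let the bond dimensions be unknown numbers between $2$ and $r$, and let $d\ge C\log r$. A zero-error polynomial-time algorithm then recovers the ordering, up to an unavoidable ambiguity that we describe exactly, from $d\,r^{O(1)}$ entries in expectation. For equal bond dimensions, a deterministic algorithm needs only $O(dr^2+r^6\log r)$ entries. We also prove that linearly many entries are necessary, so the query complexity is $\Theta(d)$ for every fixed $r$.

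## 1. Introduction

A tensor of high order can be stored only if it has structure. The tensor ring (TR) format [17] and the tensor train (TT) format [12] attach a small three-way array to each index and contract these arrays along a loop or a path. The size of the representation depends on the order in which the indices are visited, and this order is often unknown.

Heuristic methods for choosing an ordering or a tree are given in [1, 2, 11]. For trains, an optimal ordering can be computed in time exponential in $d$ [16], and the worst-case problem is NP-hard [3, 15]. Cohen [7] learns the tree of a tree tensor network from copies of a quantum state, under a gap assumption. The closest work on generic trains is by Bhargava, Dutta, Ghosh and Tengse [3], in the language of read-once oblivious algebraic branching programs. Their algorithm takes polynomial time when the bond dimension $r$ is polynomial in the physical dimension, and time $d^{O(\log r)}$ when the physical dimension is constant. A ring can be rewritten as a train, but that train is not generic, so guarantees of this kind do not pass to rings.

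For rings, the best guarantee we know is due to Chen, Lu and Zhang [5, Theorem 4.2 and Corollary 4.3]. They assume that the physical dimensions $n_i$ and bond dimensions $r_e$ satisfy, for some integer $R$,

$$\min_i n_i\ge R^2>\max_e r_e,\qquad \min_e r_e\ge R. \tag{1.1}$$

They then recover the loop of almost every ring from $O(n_{\max}^4\,d\log d)$ entries. Condition (1.1), which they list as a limitation, excludes every ring with a binary or ternary index. It also excludes rings having bonds of dimensions $2$ and $4$.

In this work we prove the following, where $r$ is an upper bound on the bond dimensions and $n=\min_i n_i\ge2$.

* Condition (1.1) can be dropped once $d\ge C\lceil\log_n(r+1)\rceil$, and $d\,r^{O(1)}$ entries suffice in expectation (Theorem 4.1). A lower bound on $d$ of this order is necessary. The theorem covers trains as well.
* For equal bond dimensions one may take $C=4$, and $O(dr^2+r^6\log r)$ entries suffice deterministically (Theorem 4.3).
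* Every almost surely correct algorithm needs $(d-3)/(2r^2)$ entries (Theorem 4.4).

We take from [5] the use of ranks of down-sampled tensors, the insertion of indices by binary search, and the proof of generic rank bounds by exhibiting one example. The new difficulty is that a single index is too small to reveal a bond. Indices must be grouped, and the groups must be contiguous in an order that is not yet known. Moreover, generic ranks of tensor networks need not equal minimum cuts [8], so they cannot simply be read from the graph.

Section 2 states the problem and identifies what can be recovered. Section 3 describes the algorithms, Section 4 analyzes them, and Section 5 discusses what remains open.

## 2. Problem Statement

### 2.1. Tensor rings and tensor trains

The *sites* $[d]=\{1,\dots,d\}$ are placed on a cycle in an unknown order $\tau$. The edges of the cycle are called *bonds*, and bond $e$ has dimension $r_e$. A site $i$ between bonds $a$ and $b$ carries a *core*, consisting of real $r_a\times r_b$ matrices $U_i(1),\dots,U_i(n_i)$. The tensor is

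$$T(x_1,\dots,x_d)=\operatorname{tr}\big(U_{\tau(1)}(x_{\tau(1)})\cdots U_{\tau(d)}(x_{\tau(d)})\big).$$

The *format* is the set of tensors obtained as the cores vary. A property is *generic* if it holds for all cores outside a proper algebraic subset, hence almost everywhere.

We assume that $n_i\ge2$, that $r_e\le r$ for a known $r\ge2$, and that at most one bond is *trivial*, meaning of dimension $1$. A ring with a trivial bond is a *train*. With two trivial bonds the tensor would be a product of unrelated trains.

An *arc* is a run of consecutive sites. It has two end bonds, and the empty arc at $e$ has both ends equal to $e$. We write $U_I(x)$ for the product of the matrices along an arc $I$. For sets of sites, juxtaposition denotes union, and $N(A)=\prod_{i\in A}n_i$.

### 2.2. The recoverable structure

Without (1.1), the order need not be unique. Two adjacent binary sites with bond dimensions $2,4,2$ form an arbitrary $2\times2\times2\times2$ tensor, so they can be exchanged.

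**Definition 2.1.** A bond $e$ is *essential* if $r_e<N(I)\,r_{e'}$ for every nonempty arc $I$ with end bonds $e$ and $e'$. The essential bonds cut the ring into *blocks*. The *skeleton* is the cyclic sequence of blocks, regarded as sets, up to rotation and reflection.

A bond of least dimension is essential. Non-strict inequalities of this type occur in the study of minimal tree tensor network ranks [9].

**Proposition 2.2.**

(a) If a bond $e$ divides a block with end bonds $a,b$ into arcs $I_1$ (next to $a$) and $I_2$, then $r_e\ge\min\{r_aN(I_1),\,r_bN(I_2)\}$.

(b) The format equals the ring format in which each block is one site with an arbitrary core. In particular, enlarging inessential bonds does not change it.

The proof is in Appendix A. By (b), the format carries no information about the order inside a block. If the physical dimensions in a block are equal, its sites can be permuted with all bond dimensions unchanged. In general they can be permuted after enlarging the bonds inside the block.

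If all $r_e$ are equal, or if all $n_i>r$, then every bond is essential and the skeleton is the loop itself. The second case includes (1.1), with $r=R^2-1$.

### 2.3. Task

We are given $r$, the $n_i$, and an oracle for exact entries of $T$, and we must find the skeleton. Running time counts exact arithmetic operations and comparisons.

Put $q=r+1$. Discarding index values above $q$ does not change which bonds are essential, so **from now on $n_i\le q$**. A set $A$ is *large* if $N(A)\ge q$. An arc is *long* if it is a concatenation of two large arcs. An arc with $N\ge q^3$ is long, because its shortest large initial part has $N<q^2$. By Proposition 2.2(a) no block is long, so

$$N(B)<q^3\quad\text{for every block }B. \tag{2.1}$$

## 3. Proposed Algorithms

For $S\subseteq[d]$, let $T_S$ be the subtensor obtained by fixing $x_i=1$ for $i\notin S$. The *ring $S$* is $S$ with the induced cyclic order, each of its bonds having the least dimension of the original bonds that it replaces. For disjoint sets $A,B$, let $M(A|B)$ be the matricization of $T_{AB}$ with row indices in $A$, and let $f(A|B)$ be its rank.

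### 3.1. Recovery for arbitrary bond dimensions

The basic step finds the essential bonds inside an arc $Z$, given long arcs $X$ and $Y$ on its two sides.

**Algorithm 1: $\mathrm{Split}(X,Z,Y)$.**

1. Compute $g(A)=f(XA\,|\,(Z\setminus A)Y)$ for all $A\subseteq Z$. Start with the chain $\emptyset\subset Z$.
2. For consecutive members $P\subset Q$ of the chain, call $A$ *admissible* if $P\subsetneq A\subsetneq Q$ and
$$g(A)<\min\{g(P)N(A\setminus P),\ g(Q)N(Q\setminus A)\}. \tag{3.1}$$
3. While some consecutive pair has admissible sets, insert one of its admissible sets with least $g$.
4. Return the successive differences of the chain, called *pieces*.

We maintain a partition of a growing ring $S$, with $N(S)\ge q^{42}$, into consecutive arcs $C_1,\dots,C_m$ with $q\le N(C_k)<q^5$. These are the *cells*. Their indices are taken modulo $m$, and necessarily $m\ge9$. The order inside a cell is not stored.

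A list of pieces, each with $N<q^3$ and with large union, is *regrouped* into cells as follows. Close a cell as soon as it is large, and add any remainder to the last cell.

For $i\notin S$, let $p(i)$ be the index of the cell containing the last site of $S$ before $i$. Call a cyclic interval $[u,v]$ of at most $m-4$ indices *positive* for $i$ if

$$f(C_{u-1}C_{v+1}\,i\mid C_{u-2}C_{v+2})=f(C_{u-1}C_{v+1}\mid C_{u-2}C_{v+2}).$$

**Algorithm 2: insert $i$, given a cyclic interval $K\ni p(i)$.** By default $K=\mathbb Z_m$.

1. While $|K|>12$, let $[u,v]$ be the first $\lceil|K|/2\rceil$ indices of $K$. If it is positive, set $K=[u-2,v+2]$. Otherwise remove it from $K$.
2. Find $k\in K$ such that $[k,k]$ is positive.
3. Replace $C_{k-2},\dots,C_{k+2}$ by the regrouped pieces of
$$\mathrm{Split}(C_{k-4}C_{k-3},\ C_{k-2}\cdots C_{k+2}\,i,\ C_{k+3}C_{k+4}).$$

To *read off* the skeleton of $S$, run $\mathrm{Split}(C_{k-2}C_{k-1},C_kC_{k+1},C_{k+2}C_{k+3})$ for every $k$ and cut the ring at all the places found.

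Insertion needs correct cells to begin with. We obtain them by trying all possible beginnings on a small set of sites and testing the results against one another.

**Algorithm 3: skeleton of a seed $S_0$ with $q^{132}\le N(S_0)<q^{133}$.**

1. A *start* is a triple $(Z_1,Z_2,Z_3)$ of disjoint subsets of $S_0$ with $N(Z_j)\ge q^{14}$. For each start, form cells from $\mathrm{Split}(Z_{j-1},Z_j,Z_{j+1})$, $j\in\mathbb Z_3$. Insert the other sites of $S_0$ and read off a candidate skeleton. Abandon the start if a step cannot be carried out, or yields a piece or block with $N\ge q^3$.
2. A candidate *separates* a start if the three sets lie in three disjoint runs of its blocks. Return a candidate that is produced by every start it separates.

To avoid a full binary search for each site, we use one set of entries that tests all cells at once. Color the cells greedily with nine colors so that any five consecutive cells have different colors. For $\xi\in[q^5]^9$, give each cell $C$ of color $c$ its $\min\{\xi_c,N(C)\}$-th multi-index. This defines a set $\Omega$ of at most $q^{45}$ multi-indices on $S$, which takes all possible values on any five consecutive cells.

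Let $J_k=C_{k-1}C_kC_{k+1}$. For a multi-index $x$ on $J_k$, put $\Omega_{k,x}=\{\omega\in\Omega:\omega_{J_k}=x\}$ and

$$H_{k,x}=\big(T_S(z,\omega_{S\setminus J_k})\big)_{z,\ \omega\in\Omega_{k,x}},$$

where $z$ ranges over the multi-indices on $J_k$. For $i\notin S$, let $t_i$ be the tensor on $S$ obtained from $T_{Si}$ by fixing $x_i=2$. We say that $k$ *accepts* $i$ if, for every $x$, the restriction of $t_i$ to $\Omega_{k,x}$ lies in the row space of $H_{k,x}$. The matrices do not depend on $i$, and the entries needed from $t_i$ do not depend on $k$.

**Algorithm 4: recover the skeleton.**

1. If $N([d])<q^{132}$, return $\mathrm{Split}(\emptyset,[d],\emptyset)$. This case is used only for trains.
2. Choose a seed, run Algorithm 3, and regroup its blocks into cells.
3. Put the other sites in uniformly random order and divide them into batches of sizes $1,2,4,\dots$, the last possibly incomplete. For each batch $D$:
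   * Form $\Omega$ and all $H_{k,x}$. For each $i\in D$, find an accepting $k$ and choose sites $s_i\in C_{k-3}$ and $s_i'\in C_{k+3}$.
   * Insert the sites $i\in D$ one by one. Take for $K$ the interval from the current cell of $s_i$ to that of $s'_i$, or $\mathbb Z_m$ if these cells coincide.
4. Read off the skeleton.

### 3.2. Recovery for equal bond dimensions

Suppose that all $r_e=r$ and all $n_i\ge n\ge2$. Let $\kappa$ be the least integer with $n^\kappa>r$. Decrease $n$ as far as possible subject to $n^\kappa>r$, and use only $n$ values of each index. Either $\kappa=1$ and $n=r+1$, or $n\le\sqrt r+1$ and $n^{\kappa}\le nr$. Hence $n^{4\kappa}=O(r^6)$.

**Algorithm 5.**

1. Choose a set $S$ of $4\kappa$ sites and read $T_S$. Call $B\subset S$ a *half* if $|B|=2\kappa$ and $f(S\setminus B|B)=r^2$. Declare two sites adjacent if exactly one partition into halves separates them.

   Then lower the dimension of every $\kappa$-th site of this ring to $\lfloor r/n^{\kappa-1}\rfloor+1\in[2,n]$. Any $\kappa$ consecutive sites now have $r<N\le2r$.

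2. For each $i\notin S$, find $t_i$ and the gap between consecutive sites of $S$ that contains $i$. Section 4.4 does this with $O(r^2)$ entries for all but $4\kappa r^2$ sites.

3. Sort each gap by insertion. Let $M_0$ and $M_j$ be the matricizations of $T_S$ and $t_j$ with rows indexed by the half that ends at this gap. Suppose $j_1,\dots,j_s$ are already sorted. Read the single entry of $T$ whose index is $2$ at $j_1,\dots,j_s,i$ and $1$ elsewhere. Insert $i$ at the position for which this number equals the first entry of
$$M_{j_1}M_0^+\cdots M_0^+M_iM_0^+\cdots M_0^+M_{j_s}, \tag{3.2}$$
where $M_0^+$ is the pseudoinverse.

Products of the form (3.2) are familiar from cross interpolation [13].

## 4. Analysis of the Algorithms

### 4.1. Main results

**Theorem 4.1.** Suppose that $\prod_i\min\{n_i,r+1\}\ge(r+1)^{132}$, or that the ring is a train. For generic cores, Algorithm 4 returns the skeleton for every outcome of its random choices. The same entries also determine the dimensions of the essential bonds. The algorithm reads $d\,r^{O(1)}$ entries in expectation and runs in time polynomial in $d$ and $r$. A deterministic variant reads $(d\log d)\,r^{O(1)}$ entries.

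The hypothesis holds whenever $d\ge132\lceil\log_n(r+1)\rceil$, where $n=\min_i n_i$. When all $n_i>r$, the remaining orders $4\le d<132$ are covered by the next proposition. Thus every ring satisfying (1.1) is recovered from $d\,r^{O(1)}$ entries.

**Proposition 4.2.** Suppose that all $n_i>r$ and all $r_e\ge2$. For four sites $1,2,3,4$ in this cyclic order, generically
$$f(13|24)>\max\{f(12|34),\,f(14|23)\}.$$
Hence the rank version of the ring algorithm of [5] is correct without any balance condition.

**Theorem 4.3.** Suppose that all $r_e=r$, all $n_i\ge n\ge2$, and $d\ge4\kappa$, where $\kappa=\lceil\log_n(r+1)\rceil$. For generic cores, Algorithm 5 returns the loop. It is deterministic, runs in time polynomial in $d$ and $r$, and reads $O(dr^2+\kappa r^6)$ entries.

The condition on $d$ is necessary up to a factor of $2$. If all $n_i=n$ and $d<2\kappa$, every matricization has a side of size at most $r$. By (F3) below, every tensor then lies in the format for every order.

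**Theorem 4.4.** Let $d\ge4$, and consider rings, or trains, whose nontrivial bonds all have dimension $r$. Suppose that a measurable algorithm, possibly adaptive and randomized, returns the loop, or path, with probability one for every $\tau$ and almost all cores. Then for each $\tau$ there is a nonempty open set of cores, almost everywhere on which it almost surely reads at least $(d-3)/(2r^2)$ entries. This holds for all physical dimensions.

### 4.2. Generic ranks

The matrices whose ranks we may compute form a finite family, and their entries are polynomials in the cores. Generically each attains its largest possible rank. From now on $f$ denotes this value, so any particular choice of cores bounds it from below. We use three facts.

* **(F1)** As the cores vary, $T_S$ ranges over the format of the ring $S$. Indeed, the fixed matrices between consecutive sites of $S$ multiply to an arbitrary matrix of rank at most the least bond dimension there. Its two factors can be absorbed into the neighboring cores.
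* **(F2)** Cutting two bonds, that is, lowering them to dimension $1$, gives a subset of the format. It consists of tensor products of two trains, whose matricization ranks multiply.
* **(F3)** A tensor lies in a train format if and only if its unfolding at each bond $e$ has rank at most $r_e$ [12, Theorem 2.1].

Let $r_e^+$ be the minimum of $N(I)r_{e'}$ over the possibly empty arcs $I$ running forward from $e$ to a bond $e'$. Define $r_e^-$ in the same way with backward arcs, and put $\tilde r_e=\min\{r_e^+,r_e^-\}$. For essential $e$ we have $\tilde r_e=r_e$. Large arcs play no role in these minima or in Definition 2.1. So these notions are unaffected by a restriction or a cut that leaves a large arc intact on each side of $e$.

Part (c) of the next lemma is a version of injectivity for matrix product states [14]. Compare [10] for generic words of logarithmic length. The lemma allows any number of trivial bonds.

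**Lemma 4.5.** The following hold generically.

(a) Let $I$ be an arc from $a$ to $b$ that is large or has $r_b=1$, and fix $u\ne0$. The vectors $U_I(x)u$ span a space $L_I$ of dimension $r_a^+$, which contains all columns of all $U_I(x)$. The mirror statement defines a row space $R_I$.

(b) The unfolding of a train at $e$ has rank $\tilde r_e$.

(c) If an arc $J$ begins and ends with disjoint large arcs $I_1$ and $I_2$, then the $U_J(x)$ span $L_{I_1}\otimes R_{I_2}$. This remains true if the indices outside $I_1I_2$ are fixed to $1$.

(d) If an arc $J$ with ends $a,b$ and its complement are both long, then $f(J|J^c)=\tilde r_a\tilde r_b$.

*Proof.* For a subspace $V$ and a generic core $U_i$ following the bond $e$, the space $\sum_xU_i(x)V$ has dimension $\min\{r_e,n_i\dim V\}$. Iterate this backward along $I$, starting from $V=\mathbb Ru$ or from $V=\mathbb R^{r_b}$. Both give dimension $r_a^+$, which proves (a).

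In (c), the span is contained in $L_{I_1}\otimes R_{I_2}$. Let $C$ be the product of the fixed middle matrices. Multiply the last core of $I_1$ on the right by $uv^\top$, where $v^\top C\ne0$. The products become $(U_{I_1}(x)u)(v^\top CU_{I_2}(y))$, and by (a) their span has the required dimension.

Finally, the pairing between the row space arriving at a bond $e$ and the column space leaving it has rank at most $\tilde r_e$. Equality holds after absorbing a generic invertible matrix into a core next to $e$. This gives (b). By (c), the trace pairing in (d) is the tensor product of two such pairings. ∎

**Lemma 4.6.** Color the sites of a train with two colors $A$ and $B$, and suppose that all its interior bonds have dimension at least $\rho\ge2$. Then $f(A|B)\ge\min\{N(A),N(B),\rho\}$. If $N(A),N(B)>\rho$ and the color changes at least twice along the train, then $f(A|B)>\rho$.

*Proof.* Take $m$ multi-indices with distinct $A$-parts and distinct $B$-parts. Their indicator tensor has rank $m$ across $A|B$, and all its unfoldings have rank at most $m$. The first claim follows from (F3).

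For the second, suppose that the first site $u$ has color $A$. Let $v$ be the first site of color $B$, and let $u'$ be a later site of color $A$. Define three multi-indices:

* $\omega^0$ is identically $1$.
* $\omega^1$ is $2$ at $u$ and $v$, and $1$ elsewhere.
* The $A$-part of $\omega^2$ is $2$ at $u'$ and $1$ elsewhere. Its $B$-part differs from those of $\omega^0$ and $\omega^1$, which is possible since $N(B)\ge3$.

Extend these to $\rho+1$ multi-indices with distinct $A$-parts and distinct $B$-parts. Now $\omega^0$ and $\omega^2$ agree before $v$, while $\omega^0$ and $\omega^1$ agree after $v$. So every unfolding of the indicator tensor has at most $\rho$ nonzero rows or at most $\rho$ nonzero columns. By (F3) the tensor lies in the format. ∎

### 4.3. Recovery for arbitrary bond dimensions

We first analyze Algorithm 1 on a train, and then reduce the ring to that case.

**Lemma 4.7.** In a train, put $\theta(A)=f(A|A^c)$. Let $P\subsetneq Q$ be initial segments, and define admissibility by (3.1) with $\theta$ in place of $g$. Admissible sets exist if and only if $Q\setminus P$ has an essential interior bond. An admissible set with least $\theta$ is an initial segment ending at such a bond, except that when $P=Q^c=\emptyset$ it may be the complement of one.

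*Proof.* Form an auxiliary train as follows. If $P\neq\emptyset$, replace it by one site of dimension $\theta(P)\ge2$, attached by a bond of the same dimension. Treat $Q^c$ likewise, with dimension $\theta(Q)$. The attaching bonds are inessential.

We can choose $\theta(P)$ independent vectors among the $U_P(x)$, and similarly for $Q^c$. Hence every tensor of the auxiliary format is a subtensor of one in the original format. Thus $\theta(A)\ge\theta'(A)$, where $\theta'$ is the rank in the auxiliary train with the new first site on the row side and the new last site on the column side. The two terms of the minimum in (3.1) are the numbers of rows and columns of that matricization. Denote their minimum by $\mu(A)$.

An interior bond $e$ of $Q\setminus P$ is essential in both trains or in neither. To see this, let $a$ be the bond ending $P$ and let $I$ be the arc from $a$ to $e$. The only change on this side is that the condition $r_e<N(I)r_a^-$ becomes $r_e<N(I)\tilde r_a$, by Lemma 4.5(b). The new condition implies the old one. Conversely, let $e$ be essential in the original train and write $\tilde r_a=N(I')r_{e'}$. If $e'=e$, the new condition is clear. Otherwise it follows by applying Definition 2.1 to an arc from $e$ to $e'$ inside $I\cup I'$. The other side is symmetric.

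Let $\rho$ be the least dimension of an essential interior bond, with $\rho=\infty$ if there is none. By Proposition 2.2(b), we may make all inessential bonds of the auxiliary train arbitrarily large. Lemma 4.6 then gives $\theta(A)\ge\min\{\mu(A),\rho\}$. So admissible sets have $\theta(A)\ge\rho$, and none exist if $\rho=\infty$. If $\rho<\infty$, the initial segment ending at an essential interior bond of dimension $\rho$ is admissible and attains this value.

A minimizer therefore satisfies $\theta'(A)\le\rho<\mu(A)$. By Lemma 4.6, its coloring changes only once. So $A$ is an initial segment, up to complementation when neither new site is present. If its end bond were inessential, Lemma 4.5(b) with the enlarged bonds would give $\theta'(A)\ge\min\{\mu(A),2\rho\}>\rho$, a contradiction. ∎

**Lemma 4.8.** Let a ring consist of consecutive nonempty arcs $X,Z,Y$, with $X$ and $Y$ long. Then $\mathrm{Split}(X,Z,Y)$ returns, in order, the arcs into which the essential bonds cut $Z$. Each has $N<q^3$.

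*Proof.* Let $c,a,b$ be the bonds preceding $X,Z,Y$. Replacing the matrices $U_X(x)$ by a basis of their span does not change $g$, and the same holds for $Y$. Use the product bases from Lemma 4.5(c). The tensor becomes the tensor product of the pairing matrix at $c$, which has rank $\tilde r_c$, and

$$\Theta(s,z,t)=v_s^\top U_Z(z)\,w_t,\qquad s\in[r_a^-],\quad t\in[r_b^+],$$

where the $v_s$ are independent and so are the $w_t$. As the cores of $Z$ vary, $\Theta$ ranges over a train format with sites $\alpha,Z,\beta$. Here $\alpha$ and its attaching bond have dimension $r_a^-$, and $\beta$ and its attaching bond have dimension $r_b^+$. We omit an end site of dimension $1$. At most one is omitted, since $a$ and $b$ are not both trivial.

Thus $g(A)=\tilde r_c\,\theta(\alpha A)$. By the definition of $r_a^-$ and $r_b^+$, the essential interior bonds of $Z$ are the same in this train as in the ring. The factor $\tilde r_c$ cancels in (3.1). So if $Z$ has no trivial interior bond, Lemma 4.7 applies at every step.

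If a trivial bond divides $Z$ into $Z_1$ and $Z_2$, then $\Theta$ is a product of trains on $\alpha Z_1$ and $Z_2\beta$, with both end sites present. By Lemma 4.6, $A=Z_1$ is the only set with $\theta(\alpha A)=1$. It is admissible and is inserted first. Lemma 4.7 then applies to each factor.

The last claim follows from (2.1). ∎

The next lemma locates a site relative to four groups, whose internal orders need not be known.

**Lemma 4.9.** Let $X_1,X_2,X_3,X_4$ be large sets lying in disjoint arcs, in this cyclic order. Put $A=X_4X_1$ and $B=X_2X_3$.

(a) If $i$ lies between $X_4$ and $X_1$, then $f(Ai|B)=f(A|B)$.

(b) If $i$ lies between $X_2$ and $X_3$, then $f(Ai|B)>f(A|B)$, even when $n_i=2$.

*Proof.* Work in the ring $ABi$. Part (a) follows from Lemma 4.5(c) applied to the arc $X_4\,i\,X_1$.

For (b), let $a$ be the bond between $X_1$ and $X_2$, and let $b$ be the bond between $X_3$ and $X_4$. Then $f(A|B)=\tilde r_a\tilde r_b$. After a reflection if necessary, no bond immediately following a site of $X_2$ is trivial. Cut the ring into the trains $X_1X_2\,i$ and $X_3X_4$. The second has rank $\tilde r_b$ across $X_4|X_3$. It remains to show that the first has rank greater than $\tilde r_a$ across $X_1i\,|\,X_2$.

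Let $z_1,\dots,z_\ell$ be the sites of $X_2$ in order. For a vector $u$, let $V_j(u)$ be the span, over $x$, of the functions

$$(y_1,\dots,y_j)\longmapsto U_{X_1}(x)\,U_{z_1}(y_1)\cdots U_{z_j}(y_j)\,u.$$

Let $h_j$ and $h'_j$ be the generic dimensions of $V_j(u)$ and $V_j(u)+V_j(u')$. We claim that

$$h_j'=h_j\quad\Longrightarrow\quad h_j=n_{z_1}\cdots n_{z_j}. \tag{4.1}$$

For $j=0$ we have $h_0=1$. Let $j\ge1$ and assume $h_j'=h_j$. We can take $u,u'$ independent, and then the vectors $v_y=U_{z_j}(y)u$ and $v_y'=U_{z_j}(y)u'$ can be prescribed freely. Fix generic earlier cores and generic $v_y$. Since $h_j'=h_j$, the space $V_j(u)$ contains $V_j(u')$ for every choice of the $v'_y$.

Taking only one $v_y'$ nonzero, we see that $V_j(u)\supseteq V_{j-1}(v)\otimes\mathbb R^{n_{z_j}}$ for every $v$. On the other hand, $V_j(u)\subseteq\bigoplus_yV_{j-1}(v_y)\otimes e_y$, where $e_y$ is a coordinate vector. Therefore

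$$n_{z_j}h'_{j-1}\le h_j\le n_{z_j}h_{j-1}.$$

So $h'_{j-1}=h_{j-1}$ and $h_j=n_{z_j}h_{j-1}$, and (4.1) follows by induction.

Since $h_\ell=\tilde r_a<N(X_2)$, (4.1) gives $h_\ell'>\tilde r_a$. Taking $u=U_i(1)$ and $u'=U_i(2)$ completes the proof. ∎

**Lemma 4.10.** The index $p(i)$ accepts $i$. No index at cyclic distance greater than $2$ from $p(i)$ accepts $i$.

*Proof.* Work in the ring $Si$. If $k=p(i)$, Lemma 4.5(c) expresses $U_{J_ki}(x,2)$ as a linear combination of the matrices $U_{J_ki}(z,1)$. The same combination of the rows of $H_{k,x}$ gives $t_i$ on $\Omega_{k,x}$.

Now suppose that the distance exceeds $2$. Let $a,b$ be the ends of $J_k$, and put $h=\tilde r_a\tilde r_b$ and $B=C_{k+2}C_{k-2}$. Each $H_{k,x}$ is a submatrix of $M(J_k|S\setminus J_k)$, so its rank is at most $h$ by Lemma 4.5(d). It suffices to find cores, and an $x$, for which appending the row $t_i$ gives rank greater than $h$.

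Start with generic cores. At each site of $S$ outside $J_kB$, replace all slices by the first slice. Since $\Omega$ takes all values on $J_kB$, the matrix $H_{k,x}$ becomes $M(J_k|B)$ with repeated columns, which has rank $h$. The appended row becomes row $(x,2)$ of $M(J_ki|B)$, with the same repetitions. By Lemma 4.9(b), with $A=C_{k-1}C_{k+1}$, some such row lies outside the row space of $M(J_k|B)$. ∎

**Proof of Theorem 4.1.** If $N([d])<q^{132}$, the ring is a train. Lemma 4.7 shows that step 1 returns its blocks in one of the two orientations, and the values of $g$ on the chain are the essential bond dimensions. Assume from now on that $N([d])\ge q^{132}$.

*Insertion.* By Lemma 4.9, $[u,v]$ is positive if it contains $p(i)$, and it is not positive if $p(i)\notin[u-2,v+2]$. So Algorithm 2 maintains $p(i)\in K$, and each round shrinks $K$ by a constant factor. After $O(1+\log|K|)$ tests it finds $k$ within distance $2$ of $p(i)$. Then $i$ lies between $C_{k-3}$ and $C_{k+3}$, and Lemma 4.8 shows that step 3 produces valid cells.

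*Reading off.* Every bond of $S$ is interior to some $Z=C_kC_{k+1}$. It is essential in $S$ exactly when it is essential in the ring $XZY$ formed by the six cells used. Hence Lemma 4.8 gives the skeleton. In the notation of its proof, Lemma 4.5(d) yields

$$\tilde r_c^{\,2}=\frac{f(X|ZY)\,f(XZ|Y)}{f(Z|YX)},\qquad g(A)=\tilde r_c\,r_e$$

whenever $A$ ends at the essential bond $e$. This determines $r_e$.

*The seed.* Call a start *valid* if its three sets lie in disjoint arcs. They then occur in the listed order in one of the two orientations of the ring. By Lemma 4.8 and the two preceding paragraphs, every valid start produces the true skeleton $\Sigma$ of $S_0$. Every start separated by $\Sigma$ is valid, so $\Sigma$ passes the test of Algorithm 3.

Let $\Sigma'$ be $\Sigma$ or any candidate. We show that $\Sigma'$ separates a valid start. Its blocks have $N<q^3$, so they can be divided into three runs with $N\ge q^{42}$: choose the first two greedily, each with $N<q^{45}$. Color the sites by these runs, and walk once around the true ring.

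1. Stop when the visited sites of one color first reach $N\ge q^{14}$. They form $Z_1$.
2. Begin counting afresh, and stop when one of the other two colors first reaches $N\ge q^{14}$. These sites form $Z_2$.
3. The third color has lost a factor less than $q^{28}$. Its unvisited sites therefore have $N\ge q^{14}$, and they form $Z_3$.

This start is valid and is separated by $\Sigma'$. Thus $\Sigma$ occurs as a candidate, and every candidate passing the test equals $\Sigma$.

*The batches.* By Lemma 4.10, an accepting index exists and $i$ lies on the arc from $s_i$ to $s_i'$. So each call of Algorithm 2 has $p(i)\in K$. This proves correctness for all random choices.

The arc from $s_i$ to $s_i'$ contains five old cells, so it does not fit inside one current cell. Hence $|K|$ is at most the number of sites of $SD$ on it, where $S$ is the ring before the batch $D$. At most $w=35\log_2q$ of these sites belong to $S$.

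We bound the others by the usual random sampling argument; compare [6]. Put $s=|S\setminus S_0|$, so that $|D|\le s+1$. Fix a position in the batch, and condition on the site $i$ in that position and on the set $SD$. List the other non-seed sites of $SD$ around the ring, starting from $i$. Those in $S$ form a uniformly random $s$-subset of this list. They divide $D\setminus\{i\}$ into $s+1$ runs, each of expected length less than $1$. The arc meets only the first $w+1$ and the last $w+1$ runs. Therefore $\mathbb E|K|=O(\log r)$.

*Cost.* Since $2^{|Z|}\le N(Z)$, each call of Split and each positivity test costs $r^{O(1)}$. There are at most $4^{|S_0|}\le N(S_0)^2$ starts, so the seed costs $r^{O(1)}$. In a batch, the matrices $H_{k,x}$ have at most $q^{60}|S|$ entries in total, and each $t_i$ is read in at most $q^{45}$ places. The sum of $|S|$ over the batches is $O(d\log r)$. So the expected number of entries is $d\,r^{O(1)}$, and all steps take polynomial time. The deterministic variant inserts every site with $K=\mathbb Z_m$. ∎

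**Proof of Proposition 4.2.** Work in the ring of the four sites. Let $a$ and $c$ be the dimensions of the bonds $\{4,1\}$ and $\{2,3\}$, so that $f(12|34)\le ac$. With $E_{st}$ denoting a matrix unit, set

$$U_1(x)=E_{x1},\quad U_4(x)=E_{1x}\quad(x\le a),\qquad U_2(x)=E_{1x},\quad U_3(x)=E_{x1}\quad(x\le c),$$

$$U_1(q)=U_3(q)=E_{12},\qquad U_2(q)=U_4(q)=E_{21}.$$

Let the rows $(x_1,x_3)$ and the columns $(x_4,x_2)$ both range over $([a]\times[c])\cup\{(q,q)\}$. This submatrix of $M(13|24)$ is the identity. Hence $f(13|24)>ac$. Rotating the labels gives the other inequality. ∎

### 4.4. Recovery for equal bond dimensions

Here $r_e^\pm=r$ for every bond of every restricted ring. By Lemma 4.5(c), the products along a long arc span $\mathbb R^{r\times r}$.

**Lemma 4.11.** Let $S=A\sqcup B$ with $|A|=|B|=2\kappa$, and suppose that any $\kappa$ consecutive sites of $S$ form a large set.

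(a) If all physical dimensions in $S$ are equal, then $f(A|B)=r^2$ when $B$ is an arc of $S$, and $f(A|B)>r^2$ otherwise.

(b) Let $B$ be an arc of $S$ and let $i\notin S$. The restriction of $t_i$ to $x_A=(1,\dots,1)$ lies in the row space of $M(A|B)$ if and only if $i$ is not in a gap interior to $B$.

*Proof.* (a) For arcs, use Lemma 4.5(d). Suppose $B$ is not an arc. If $\kappa=1$, use Proposition 4.2. Let $\kappa\ge2$, and rotate a window of $2\kappa$ consecutive sites until it becomes its complement. The number of $A$-sites in it changes by at most one per step, so at some point it equals $\kappa$. Cut the ring at the ends of that window.

By Lemma 4.6, the rank is at least $r(r+1)$ unless each of the two trains changes color only once. In that case the coloring is $A^\kappa B^\kappa A^\kappa B^\kappa$, because $B$ is not an arc. Moving both cuts by one site then gives trains with two color changes.

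(b) Work in the ring $Si$, with $n_i=2$. The row space $V$ of $M(A|B)$ has dimension $r^2$. If $i$ is not interior to $B$, then $V$ is the span of the $r^2$ entries of $U_B$, regarded as functions of $x_B$. It therefore contains the given vector.

If $i$ is interior, then $V$ is the span of the entries of $U_{Bi}(\cdot,1)$, and it does not depend on the cores of $A$. Suppose that the given vector lay in $V$ generically. By linearity in the matrix $U_A(1,\dots,1)$, all rows of $M(Ai|B)$ would lie in $V$, so $f(Ai|B)\le r^2$. Now cut the ring in the middle of $A$ and in the middle of $B$. The train containing $i$ changes color at least twice, so Lemma 4.6 gives $f(Ai|B)\ge r(r+1)$. This is a contradiction. ∎

**Proof of Theorem 4.3.** *Step 1.* By Lemma 4.11(a), the halves are exactly the arcs of $2\kappa$ sites. Two sites at cyclic distance $t$ are separated by exactly $t$ partitions into halves. So the loop on $S$ is found from $O(r^6)$ entries.

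*Step 2.* By Lemma 4.11(b), at most $4r^2$ entries of $t_i$ decide whether $i$ is interior to a given half. Each gap is the only common interior gap of two suitable halves. So $t_i$ determines the gap of $i$, and a guess for that gap can be checked with $8r^2$ entries.

For a gap $\gamma$, let $W_\gamma(x)$ be the product around the whole ring starting in $\gamma$, with all indices outside $S$ equal to $1$. Put

$$E_\gamma=\{x\mapsto\operatorname{tr}(G\,W_\gamma(x)):G\in\mathbb R^{r\times r}\}.$$

All slices are generically invertible. So for $i$ in $\gamma$, the tensor $t_i$ is the image of $U_i(2)$ under a linear surjection onto $E_\gamma$. This map involves no $U_j(2)$ with $j\notin S$. Hence the tensors $t_i$ of any $r^2$ sites in $\gamma$ generically span $E_\gamma$. Call $\gamma$ *known* once $r^2$ of its sites have been processed.

Call a multi-index on $S$ *periodic* if opposite sites have equal values. There are at most $4r^2$ of these. The matrices $W_\gamma(x)$ with periodic $x$ generically span $\mathbb R^{r\times r}$. To see this, make all slices the identity on one of the two halves adjacent to $\gamma$, and apply Lemma 4.5(c) to the other. Thus an element of $E_\gamma$ is determined by its periodic entries.

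Process a new site $i$ as follows.

1. Read the periodic entries of $t_i$. Each known gap supplies at most one matching tensor.
2. While two different candidates remain, read an entry where they differ and discard those that disagree with it. This takes fewer than $4\kappa$ entries.
3. If a candidate survives and the tests of Lemma 4.11(b), applied to it, indicate a known gap, check that guess against the oracle. If it is confirmed, the candidate is $t_i$.
4. In all other cases, read all of $t_i$, which has at most $16r^4$ entries.

If the true gap is known, then $t_i$ is a candidate, survives, and is confirmed. So the last case occurs at most $4\kappa r^2$ times. In total, step 2 of the algorithm reads $O(dr^2+\kappa r^6)$ entries.

*Step 3.* Change bases along the gap so that each of its sites has first slice $I$, and write $G_j$ for the second slice. Set the index to $2$ at sites $j_1,\dots,j_s$ of the gap, listed in their true order, and to $1$ at all other sites outside $S$. The resulting matrix has entries

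$$\operatorname{tr}\big(X(x)\,G_{j_1}\cdots G_{j_s}\,Y(y)\big),$$

where the $X(x)$ and the $Y(y)$ both span $\mathbb R^{r\times r}$. It factors as $P\,\Lambda(G_{j_1})\cdots\Lambda(G_{j_s})\,Q$. Here $\Lambda(G)$ represents right multiplication by $G$, $P$ has full column rank $r^2$, and $Q$ has full row rank $r^2$. Since $M_0=PQ$, we have $QM_0^+P=I$.

The first entry of (3.2) is therefore $\operatorname{tr}(H\,G_{j_1}\cdots G_i\cdots G_{j_s})$, where $H=Y(1)X(1)$ is generically not scalar. For the true position of $i$, this is the entry that was read. Different positions give different polynomials in the free matrices $G_j$. Indeed, choose a site $j$ between the two positions and set all matrices except $G_i$ and $G_j$ to $I$. Up to sign the difference is $\operatorname{tr}(H(G_iG_j-G_jG_i))$, which is not identically zero. So generically one entry places each site. All steps take polynomial time. ∎

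### 4.5. A lower bound on the number of entries

Entries are real numbers, so counting permutations gives no bound. We show instead that a small set of entries cannot detect some exchange of neighbors.

**Proof of Theorem 4.4.** Take $\tau$ to be the identity, with the trivial bond, if any, between $d$ and $1$. For a set $\Omega$ of multi-indices and $j\le d-1$, put

$$F_j(U_1,\dots,U_j)=\big(U_1(\omega_1)\cdots U_j(\omega_j)\big)_{\omega\in\Omega}.$$

Let $\mathcal R_j$ be the Zariski closure of the image. It is irreducible and has dimension at most $r^2|\Omega|$. For a tuple $v=(v_\omega)$, write $vU_i=(v_\omega U_i(\omega_i))$. Then $\mathcal R_jU_{j+1}\subseteq\mathcal R_{j+1}$, and identity slices give $\mathcal R_j\subseteq\mathcal R_{j+1}$.

Call $(\Omega,j)$ *stalled* if $j\le d-3$ is odd and $\mathcal R_j=\mathcal R_{j+2}$. A strict inclusion of irreducible algebraic sets raises the dimension. So every $\Omega$ with $|\Omega|<(d-3)/(2r^2)$ is stalled at some $j$. For a stalled pair, $\mathcal R_j$ is invariant under right multiplication by any core at site $j+1$ or $j+2$.

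Call $(U_1,\dots,U_j)$ *regular* if, for every $\Omega$, its image is a nonsingular point of $\mathcal R_j$ and the differential of $F_j$ has rank $\dim\mathcal R_j$. The irregular tuples lie in the zero set of a nonzero polynomial; see [4, Sections 2.8 and 3.3] for the facts on dimension and nonsingular points. Near a regular tuple, $F_j$ is a submersion onto a manifold, so there are smooth coordinates $(v,y)$ with $v=F_j\in\mathcal R_j$.

For a stalled pair, define a map $\Psi_{\Omega,j}$ that fixes $y,U_{j+1},\dots,U_d$ and sends

$$v\longmapsto v'=v\,U_{j+1}U_{j+2}U_{j+1}^{-1}U_{j+2}^{-1},$$

with inverses taken slice by slice. When the first $j$ cores are near the regular tuple and the slices of $U_{j+1},U_{j+2}$ are near $I$, this is a diffeomorphism onto an open set of cores. Moreover $v'U_{j+2}U_{j+1}=vU_{j+1}U_{j+2}$. So the cores $\Psi_{\Omega,j}(U)$, with sites $j+1$ and $j+2$ exchanged, give the same entries on $\Omega$ as the cores $U$ in the original order.

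These finitely many maps can be given a common nonempty open domain $O$. Choose cores in the order $U_1$, $(U_2,U_3)$, $(U_4,U_5),\dots$, with entries algebraically independent over the field generated by the coefficients of the polynomials above. Every initial tuple is then regular. Once $U_1,\dots,U_j$ are fixed, choose $U_{j+1},U_{j+2}$ close enough to the identity for all pairs stalled at $j$. A small neighborhood of the resulting point serves as $O$.

Suppose that, with positive probability, the algorithm reads fewer than $(d-3)/(2r^2)$ entries on a subset of $O$ of positive measure. By Fubini's theorem, we can fix its random choices so that this still happens on a set of positive measure, while it remains correct almost everywhere for every order. There is then a set $K\subseteq O$ of positive measure on which it reads one fixed small set $\Omega$ and returns the correct graph.

Choose $j$ with $(\Omega,j)$ stalled. On $\Psi_{\Omega,j}(K)$, with the exchanged order, the algorithm receives the same answers and returns the same graph. That graph is wrong, since $d\ge4$ and $1\le j\le d-3$. As $\Psi_{\Omega,j}(K)$ has positive measure, this is a contradiction. ∎

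## 5. Conclusion and Discussions

For a sufficiently long generic ring, no relation between the physical and bond dimensions is needed for efficient recovery. The only ambiguity is the order inside the blocks, and for fixed $r$ the number of entries required is $\Theta(d)$.

Several questions remain. The constant $132$ and the exponent of $r$ in Theorem 4.1 have not been optimized and are far too large for practical use; we have not run numerical experiments. For equal bond dimensions, the cost per site lies between order $r^{-2}$ and order $r^2$, and we do not determine it. Finally, our results concern exact entries. Algorithm 5 extracts the position of a site from a single real number, so its sensitivity to noise needs a separate analysis, and we do not improve the robustness theorems of [5].

## Appendix A. Proof of Proposition 2.2

(a) The bond $e$ is inessential, so $r_e\ge N(I)r_{e'}$ for some nonempty arc $I$ between $e$ and a bond $e'$. In particular $r_{e'}<r_e$. If $e'$ is inessential, repeat the step from $e'$. The dimensions decrease, so this walk ends at an essential bond $e^*$. It covers an arc $I^*$ between $e$ and $e^*$, and therefore $r_e\ge N(I^*)r_{e^*}$.

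The arc $I^*$ begins with $I_1$ or $I_2$, say with $I_1$. Since $a$ is essential, $r_a\le N(I^*\setminus I_1)\,r_{e^*}$. Hence $r_e\ge r_aN(I_1)$.

(b) Multiplying the cores within each block gives one inclusion. Conversely, regard an arbitrary core of a block as a tensor whose first and last indices are its two bond indices. Its unfolding at an interior bond $e$ has $r_aN(I_1)$ rows and $r_bN(I_2)$ columns. By (a), its rank is at most $r_e$. By (F3), it factors into cores of the prescribed sizes. Finally, the format with enlarged inessential bonds lies between the original format and the block format, so it equals both. ∎
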